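# Analysis of the $(\mu/\mu_I,\lambda)$-CSA Evolution Strategy with Repair by Projection on Arbitrary Convex Cones with a Sharp Minimum at the Apex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mu/\mu_I,\lambda)$ evolution strategy with repair by projection is analyzed rigorously on an arbitrary closed convex cone in $\mathbb R^N$, for fixed $\mu<\lambda$. The objective is 1-Lipschitz and star-convex, with $f(0)=0$ and $f(x)\ge\kappa|x|$. This covers every linear objective whose only minimizer is the apex. In every state, the progress is shown to be at least that of the sphere model with its gain term multiplied by $\kappa$, up to explicit lower-order terms. The $\mu$-fold reduction of the loss term holds on every cone if recombination precedes repair. With the opposite order it fails on a circular cone.

Under cumulative step size adaptation (CSA) with a sufficiently large constant damping, the strategy converges linearly from every start. The rate is of order $\kappa^2/N$ when the cumulation parameter is a small enough multiple of $\kappa^2/N$. If recombination precedes repair, the exact asymptotic threshold for this parameter is $2\mu c_{\mu/\mu,\lambda}^2\kappa^2/N$. Above it, for each $\kappa<1$, there are thin cones on which the strategy stagnates for exponentially many generations.

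## I. Introduction

The theory of evolution strategies (ESs) for constrained problems aims to identify the problems on which a constraint handling method works, and the parameters that make it work. For repair by projection, this has so far been studied one test problem at a time.

Arnold treated projection for a single linear constraint and obtained a condition on the CSA parameters from an approximate model [1]. Spettel and Beyer considered a linear objective on a circular cone, first with self-adaptation [2] and then with CSA [3]. Their approximations in [2] predict that the ES approaches the apex as fast as it would optimize a sphere, whatever the aperture. The derivation neglects fluctuations and depends on rotational symmetry.

Rigorous constrained results are of a different kind. Chotard, Auger and Hansen analyzed resampling for one linear constraint, proving stability for a constant step size and for CSA without cumulation [4]. Atamna, Auger and Hansen reduced linear convergence with an augmented Lagrangian to the stability of a Markov chain [5]. Diouane, Gratton and Vicente obtained convergence to stationary points by adding a sufficient decrease test [6].

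Without constraints, Touré, Auger and Hansen proved linear behavior of recombinative ESs on smooth scaling-invariant functions [7]. Gissler proved that the rate is positive on quadratics, for a small learning rate and large damping, and extended this to nondegenerate local minima [8]. Both works exclude cumulation.

The present paper shows that the sphere-like progress found in [2] holds, as a lower bound, on all convex cones. This bound is then turned into a proof of linear convergence for the stochastic algorithm, including its evolution path. The rate depends on the problem only through the dimension and the sharpness $\kappa$. The convergence results concern CSA with large damping. Self-adaptation is not treated.

Sections II and III specify the problem and the algorithm. Section IV introduces the state variables and treats first one generation and then the dynamics. Section V discusses the results. The longer proofs are in the appendices.

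## II. Optimization Problem

Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^N$, and let $\Pi$ be the Euclidean projection onto $K$. The problem is to minimize $f:K\to\mathbb R$. For some $\kappa\in(0,1]$, all $x,y\in K$ and all $t\in[0,1]$, it is assumed that

$$|f(x)-f(y)|\le|x-y|,\qquad f(tx)\le tf(x),\qquad f(x)\ge\kappa|x|. \tag{1}$$

Thus $f(0)=0$, and the apex is the only minimizer. The ES uses only ranks, so it behaves identically on strictly increasing transformations of $f$.

The main example is $f(x)=\langle v,x\rangle$ with $|v|=1$ and $f>0$ on $K\setminus\{0\}$. Here $K$ may be an orthant, a semidefinite cone or any other pointed cone. The problem of [2], [3] is $f(x)=x_1$ on

$$K_\xi=\{(x_1,x_\perp):x_1\ge\sqrt\xi\,|x_\perp|\},\qquad \kappa^2=\frac{\xi}{1+\xi}.$$

For this cone, the projection formula [2, App. A] gives

$$(\Pi y)_1=\max\Big\{y_1,\ \frac{\xi}{1+\xi}\Big(y_1+\frac{|y_\perp|}{\sqrt\xi}\Big),\ 0\Big\}. \tag{2}$$

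The sphere model is the case $K=\mathbb R^N$, $f(x)=|x|$, $\kappa=1$.

## III. Algorithm

The parameters are integers $1\le\mu<\lambda$, a cumulation parameter $\gamma\in(0,1]$ and a damping $d\ge1$. Let $\chi_N$ be the expected length of a standard normal vector in $\mathbb R^N$. It satisfies $\max\{N-1,N/2\}\le\chi_N^2\le N$.

The ES starts from $x^{(0)}\in K$, $\sigma^{(0)}>0$ and $s^{(0)}=0$. Generation $g$ has four steps.

1. Draw independent vectors $z_1,\dots,z_\lambda\sim\mathcal N(0,I)$.

2. Rank them by $f(\Pi(x^{(g)}+\sigma^{(g)}z_l))$, breaking ties at random. Let $z_{i;\lambda}$ be the $i$-th best, and let $\bar z=\frac1\mu\sum_{i\le\mu}z_{i;\lambda}$.

3. Form the new parent by one of two rules:
$$\text{(A)}\quad x^{(g+1)}=\frac1\mu\sum_{i\le\mu}\Pi\big(x^{(g)}+\sigma^{(g)}z_{i;\lambda}\big),\qquad\text{(B)}\quad x^{(g+1)}=\Pi\big(x^{(g)}+\sigma^{(g)}\bar z\big).$$

4. Update the path and the mutation strength:
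$$s^{(g+1)}=(1-\gamma)s^{(g)}+\sqrt{\mu\gamma(2-\gamma)}\;\frac{x^{(g+1)}-x^{(g)}}{\sigma^{(g)}},$$
$$\sigma^{(g+1)}=\sigma^{(g)}\exp\Big[\frac\gamma d\Big(\frac{|s^{(g+1)}|}{\chi_N}-1\Big)\Big].$$

Variant A repairs and then recombines, as in [2], [3]. Variant B recombines and then repairs. They coincide for $\mu=1$, and both evaluate only feasible points. Step 4 is the path length rule of Hansen and Ostermeier [9], applied to repaired steps as in [3].

Put $\nu=1$ for variant A and $\nu=\mu$ for variant B. The progress coefficient $c=c_{\mu/\mu,\lambda}$ is the expected mean of the $\mu$ largest of $\lambda$ independent standard normal numbers [10].

## IV. Theoretical Analysis

### A. The Dynamical System

Following the usual practice [7], the state is normalized by the mutation strength. Set

$$\eta=\frac\gamma d,\qquad Q=\frac{\chi_N}{\sqrt{\mu\gamma(2-\gamma)}},\qquad\sigma^{(-1)}=e^\eta\sigma^{(0)}.$$

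In generation $g$, define

$$a=\frac{x^{(g)}}{Q\sigma^{(g-1)}},\qquad q=\frac{s^{(g)}}{\chi_N},\qquad b=a-q,$$

with lengths $A=|a|$, $M=|q|$ and $B=|b|$. Further, let

$$\rho=1-e^{-\eta(M-1)},\qquad U=(1-\rho)A=\frac{|x^{(g)}|}{Q\sigma^{(g)}}.$$

Then $-2\eta\le\rho\le\eta M$, and $\rho<0$ exactly when $M<1$.

A superscript $+$ denotes the next generation, and $t_+=\max\{t,0\}$. In one-generation statements, expectations are conditional on the past. Step 4 yields the exact evolution equations

$$\ln\sigma^{(g)}-\ln\sigma^{(g-1)}=\eta(M-1), \tag{3}$$

$$b^+=b+\gamma q-\rho a=(1-\gamma)b+(\gamma-\rho)a. \tag{4}$$

The new mutations do not occur in (4). For this reason, a bound on the distance to the apex suffices to control the whole system.

### B. The Microscopic Aspects

#### 1) The progress rate

Let $u=x/\sigma$, and define

$$S=\Big(\frac1\mu\sum_{i\le\mu}|u+z_{i;\lambda}|^2\Big)^{1/2}\ \text{ for A},\qquad S=|u+\bar z|\ \text{ for B}.$$

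Since $|\Pi y|\le|y|$, both variants satisfy $|x^+|\le\sigma S$.

**Theorem 1.** *Assume (1). For every $N$, every $x\in K$ and every $\sigma>0$,*

$$\mathrm E|x^+|^2\le\sigma^2\,\mathrm ES^2\le|x|^2-2c\,\sigma f(x)+\sigma^2\Lambda, \tag{5}$$

*where $\Lambda=N/\nu+6c\sqrt N+8\ln(\lambda/\mu)+2$.*

The proof is in Appendix A. For $x\neq0$ and $\sigma^*=N\sigma/|x|$, it follows that

$$\varphi^*:=N\,\frac{|x|-\mathrm E|x^+|}{|x|}\ \ge\ \kappa c\,\sigma^*-\frac{\sigma^{*2}}{2\nu}\big(1+O(N^{-1/2})\big). \tag{6}$$

For $\kappa=1$ and $\nu=\mu$, the right-hand side is the asymptotic progress rate of the sphere model [10].

#### 2) The order of repair and recombination

The factor $\mu$ is missing from (6) for variant A. The next result shows that it cannot be restored.

**Theorem 2.** *Consider $f(x)=x_1$ on $K_\xi$ with $1+\xi=\chi_{N-1}^2/c^2>1$. Replace step 4 by any rule that chooses $\sigma^{(g)}$ from the past. Then variant A satisfies*

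$$\mathrm Ef(x^{(g)})\ge\big(1-c^2/\chi_{N-1}^2\big)^g f(x^{(0)}).$$

*Variant B with the Polyak-type choice $\sigma^{(g)}=cf(x^{(g)})/\Lambda$ satisfies*

$$\mathrm Ef(x^{(g)})\le\big(1-c^2\kappa^2/\Lambda\big)^{g/2}|x^{(0)}|.$$

*Proof.* Let $h(z)=z_1+|u_\perp+z_\perp|/\sqrt\xi$, where subscripts denote coordinates. This function is $\sqrt{1+1/\xi}$-Lipschitz. By convexity and symmetry, its mean is at least $\chi_{N-1}/\sqrt\xi$. By (A.2) in Appendix A, its expected average over the selected offspring is at least

$$\big(\chi_{N-1}-c\sqrt{1+\xi}\big)\big/\sqrt\xi=0.$$

Hence (2) gives $\mathrm Ex_1^+\ge\frac\xi{1+\xi}x_1$ for variant A. For variant B, (5) gives $\mathrm E|x^+|^2\le(1-c^2\kappa^2/\Lambda)|x|^2$. Both claims follow by iteration, using $f(x)\le|x|$ for the second. ∎

On this cone, the mean value of $f$ decays at a rate of at most $(1+o(1))c^2/N$ for variant A. Variant B attains $(1-o(1))\mu c^2/(2N)$, which is larger for $\mu\ge3$.

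### C. The Evolution Dynamics

#### 1) Linear convergence

Define

$$\gamma^*=\frac{2\nu^2c^2\kappa^2}{\mu N}.$$

For variant B, this equals $2\mu c^2\kappa^2/N$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C=C(\mu,\lambda,\varepsilon)$ with the following property. Assume (1), $d\ge C$, and one of the conditions*

- *(a) $N\ge C$ and $\gamma\le(1-\varepsilon)\gamma^*$;*
- *(b) $N\ge1$ and $\gamma\le\gamma^*/C$.*

*Then, for every $x^{(0)}\in K$ and $\sigma^{(0)}>0$, almost surely*

$$\limsup_{g\to\infty}\frac1g\ln\big(|x^{(g)}|+\sigma^{(g)}\big)\le-\frac{\varepsilon\gamma}{10d}. \tag{7}$$

*For every $\delta>0$, the first generation $T_\delta$ with $|x^{(g)}|\le\delta$ satisfies*

$$\mathrm ET_\delta\le\frac{10d}{\varepsilon\gamma}\left[\Big(\ln\frac{Q\sigma^{(0)}}\delta\Big)_++C\Big(1+\frac{|x^{(0)}|^2}{(Q\sigma^{(0)})^2}\Big)\right]. \tag{8}$$

In particular, take $d=C$, $\gamma=\gamma^*/C$ and $\sigma^{(0)}=|x^{(0)}|/Q$. Then $O\big(N\kappa^{-2}(1+\ln(|x^{(0)}|/\delta))\big)$ generations suffice in expectation for $\delta<|x^{(0)}|$, uniformly over all problems (1).

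The proof uses a potential of the form "logarithmic scale plus correction", an idea from the drift analysis of the $(1+1)$-ES [11]. The correction is supplied by the following proposition, which is proved in Appendix B.

**Proposition 1.** *Let $0<\theta\le1/20$, $R=1-8\theta$ and $J\ge1/(1-4\theta)$. There are $\tau=\tau(\theta)>0$ and $d_0=d_0(\theta,J)$ with the following property. Suppose that $k:=J\gamma\le\tau$, $w\le\tau k$ and $d\ge d_0$. Suppose also that in every generation (4) holds and, with $\bar U=\max\{U,R\}$,*

$$A^+\le\bar U-k\big(1-R/\bar U\big)+\zeta,\qquad\mathrm E\zeta=0,\qquad\mathrm E\zeta^4\le w^2. \tag{9}$$

*Then there is a function $V$ of the state with $(A-1)_+^2/J\le V\le2B+C(\theta)(1+A^2)$ and*

$$\mathrm EV^+-V\le\gamma\big(1-2\theta-M-(A-1)_+\big). \tag{10}$$

*For each initial state, the martingale differences $V^+-\mathrm EV^+$ are bounded in $L^2$, uniformly in $g$.*

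*Proof of Theorem 3.* The first task is to verify (9). Put $k_0=c\kappa/Q$ and $R_0=\Lambda/(2c\kappa Q)$. One has $A^+\le S/Q$, and (5) gives

$$(\mathrm ES/Q)^2\le U^2-2k_0(U-R_0).$$

For $U\ge R_0$, this implies $\mathrm ES/Q\le U-k_0(1-R_0/U)$. For $U\le R_0$, it implies $\mathrm ES/Q\le R_0$. Indeed, the right-hand side is convex in $U$, and $2k_0\le R_0$ because $\Lambda\ge4c^2$ by (A.3). Thus the first part of (9) holds for all $k\le k_0$ and $R\ge R_0$, with $\zeta=(S-\mathrm ES)/Q$.

For each fixed set of $\mu$ indices, the expression defining $S$ is a 1-Lipschitz function of $(z_1,\dots,z_\lambda)$. These $\binom\lambda\mu$ functions have the same mean, and $S$ always equals one of them. Gaussian concentration therefore bounds $\mathrm E(S-\mathrm ES)^4$ in terms of $\lambda$ alone. Since $Q^2\ge N/(4\mu\gamma)$, one may take $w=C_1\gamma/N$ with $C_1=C_1(\mu,\lambda)$.

Set $\theta=\varepsilon/20$. Direct substitution gives

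$$R_0\le\sqrt{\frac\gamma{\gamma^*}}\;\frac{\nu\Lambda}{\chi_N\sqrt N},\qquad\frac\gamma{k_0}\le\sqrt{\frac\gamma{\gamma^*}}\,\sqrt{\frac2{2-\gamma}}.$$

The factor $\nu\Lambda/(\chi_N\sqrt N)$ is bounded and tends to 1 as $N\to\infty$. Take $J=1/(1-4\theta)$ in case (a) and $J=\max\{2,C_1/\tau\}$ in case (b). For large $C$, both cases give $R_0\le1-8\theta$, $J\gamma\le\min\{k_0,\tau\}$ and $w\le\tau J\gamma$. Hence Proposition 1 applies.

Let $\Psi=\ln\sigma^{(g-1)}+V/d$. By (3) and (10),

$$\mathrm E\Psi^+-\Psi\le-\eta\big(2\theta+(A-1)_+\big). \tag{11}$$

The strong law for $L^2$-bounded martingale differences gives $\limsup\Psi^{(g)}/g\le-2\theta\eta$. Since $\ln(1+A)-V/d$ is bounded above, (7) follows.

For (8), note that $\ln\sigma$ falls by at most $\eta$ per generation. Moreover, $j<T_\delta$ and $\sigma^{(j-1)}\le\delta/(2Q)$ imply $A^{(j)}>2$. Consequently, for $g\le T_\delta$,

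$$\ln\sigma^{(g-1)}+\eta\sum_{j<g}(A^{(j)}-1)_+\ge\min\Big\{\ln\sigma^{(-1)},\ \ln\frac\delta{2Q}\Big\}-\eta.$$

Optional stopping in (11) at $\min\{T_\delta,t\}$, followed by $t\to\infty$, yields

$$2\theta\eta\,\mathrm ET_\delta\le\big(\ln(2Q\sigma^{(-1)}/\delta)\big)_++V^{(0)}/d+\eta.$$

Since $B^{(0)}=A^{(0)}\le|x^{(0)}|/(Q\sigma^{(0)})$, this is (8). ∎

#### 2) Stagnation above the threshold

**Theorem 4.** *Fix $\mu<\lambda$, $\kappa\in(0,1)$, $\varepsilon>0$ and $d\ge1$. There is $\alpha>0$ such that the following holds for either variant, all sufficiently large $N$, and every $\gamma$ with*

$$(1+\varepsilon)\,\frac{2\mu c^2\kappa^2}N\le\gamma\le1.$$

*There are a closed convex cone with nonempty interior, a linear objective satisfying (1), and a feasible unit vector $x^{(0)}$ for which the ES with $\sigma^{(0)}=\alpha/N$ obeys*

$$\Pr\big[\,|x^{(g)}|\ge\tfrac12\text{ for all }g\le e^{\alpha N}\big]\ge1-e^{-\alpha N}.$$

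The proof is in Appendix C. Consider variant B with a large fixed damping, fixed $\gamma N$ and this initialization. If $\gamma N<2\mu c^2\kappa^2$, then (8) shows that $O(N)$ generations suffice in expectation to reach distance $1/4$ on every problem (1). If $\gamma N>2\mu c^2\kappa^2$, the worst case is exponential in $N$.

#### 3) Linear programs

**Corollary 1.** *Let $P\ne\{0\}$ be a closed convex set containing $0$. Let $|v|=1$, and suppose that $f(x)=\langle v,x\rangle\ge\kappa|x|$ on $P$. Run the ES with projection onto $P$ and parameters as in Theorem 3.*

1. *If offspring are ranked by $\langle v,\cdot\rangle$ before repair, then (7) and (8) hold from every feasible start.*
2. *Suppose that offspring are ranked after repair and $P$ is a polyhedron. Fix $x\in P$ and $\sigma>0$. Then the probability of (7) for the start $(tx,t\sigma)$ tends to 1 as $t\downarrow0$.*

After translation and scaling, every linear program with a unique solution satisfies the hypothesis for some $\kappa>0$.

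*Proof.* In case 1, $|x^+|\le\sigma S$ still holds. In the notation of Appendix A, one has $\mathrm E_p\langle u,z\rangle=-m\langle v,u\rangle$. Also $\mathrm E_p|z|^2\le N+m^2$, because a truncated standard normal variable has variance at most 1. Now (A.3) and (A.5) give (5). The proof of Theorem 3 used the cone structure only through (5).

In case 2, $P$ agrees with its tangent cone $K\supseteq P$ in a ball around $0$, so the two projections agree on that ball. For the run on $K$, all points submitted to $\Pi$ form an almost surely bounded set, by (7) and the Borel–Cantelli lemma. Scaling the start by $t$ scales this set by $t$. The runs on $P$ and $K$ therefore coincide with probability tending to 1. ∎

## V. Results and Conclusions

Sphere-like progress under projection requires no rotational symmetry. It follows from two properties of the projection onto a convex cone: it is nonexpansive, and it commutes with dilations. On the boundary of $K_\xi$ one has $|x|=\sqrt{1+\xi}\,|x_\perp|$. The mutation strength in [2] is normalized by $|x_\perp|$ rather than $|x|$, which accounts for the factor $\sqrt{1+\xi}$ found there.

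For all $\xi\ge1$, Theorem 3 gives a rate of order $1/N$ that is independent of the aperture. In general, the rate is of order $\kappa^2/N$. This is the rate of the subgradient method with geometrically decreasing steps [12], divided by $N$.

Two design recommendations follow. First, recombination should precede repair, since this preserves the $\mu$-fold reduction of the loss term on every cone at the cost of one more projection. Second, the cumulation parameter must stay below about $2\mu c^2\kappa^2/N$ if all cones are to be handled. For the $(3/3_I,10)$-ES, this is approximately $6.8\,\kappa^2/N$. The choice $\gamma=1/\sqrt N$ exceeds the threshold for large $N$.

Several questions remain open. The damping required here is not optimized, and the customary value $d\approx1$ is not covered. For variant A with $\mu>1$, Theorems 3 and 4 leave a factor $\mu^2$ between the sufficient and the necessary condition. The worst-case parameter $\kappa$ may be pessimistic for particular cones. Self-adaptation on general cones also remains to be analyzed, as does global convergence on nonconical sets with ranking after repair.

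## Appendix A. Derivation of the Progress Bound

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function. The Gaussian isoperimetric inequality [13] states that if a Borel set has standard Gaussian measure $p$, then

$$\text{its closed $t$-neighborhood has measure at least }\Phi\big(\Phi^{-1}(p)+t\big). \tag{A.1}$$

The use of isoperimetry to bound the Gaussian measure of dilated sets goes back to Landau and Shepp [14].

**Selection.** Put $F(y)=f(\sigma\Pi y)/\sigma$. This function is nonnegative and 1-Lipschitz, and $F(ty)\le tF(y)$ for $t\in[0,1]$. Each ray meets a level set of positive height at most once. Hence $F(u+z)$ has no atom except possibly at 0.

Assign to each offspring the quantile of its $F$-value, randomized uniformly within that atom. The quantiles are independent and uniform, and they reproduce the ranking. Let $p^\circ$ be the $(\mu+1)$-th smallest quantile. Given $p^\circ=p$, the selected vectors, taken in random order, are independent. Each has the law of $z$ conditioned on its quantile being at most $p$.

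Denote expectation under this law by $\mathrm E_p$. Its density with respect to the Gaussian measure is at most $1/p$. Put $m=m(p)=\phi(\Phi^{-1}(p))/p$. The same description, applied to ranking by one coordinate, shows that $c=\mathrm E\,m(p^\circ)$.

**Lipschitz functions.** Every 1-Lipschitz function $h$ satisfies

$$|\mathrm E_ph-\mathrm Eh|\le m. \tag{A.2}$$

To see this, note that by (A.1), $h(z)$ has the law of $T(y)$, where $y$ is a standard normal number and $T$ is nondecreasing and 1-Lipschitz. Among densities bounded by $1/p$, the mean of $T(y)$ is maximized by conditioning on the upper $p$-tail of $y$. This conditioning raises the mean of $y$ by $m$, and it does not lower the mean of the nondecreasing function $y-T(y)$. The same argument applies to $-h$.

Under this tail conditioning, Jensen's inequality for $e^{my}$ gives $e^{m^2}\le e^{m^2/2}/p$. Therefore

$$c^2\le\mathrm E\,m(p^\circ)^2\le2\,\mathrm E\ln\frac1{p^\circ}=2\sum_{j=\mu+1}^\lambda\frac1j\le2\ln\frac\lambda\mu. \tag{A.3}$$

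Applying (A.2) to $h(z)=|z|$ gives

$$\mathrm E_p|z|\le\sqrt N+m,\qquad\mathrm E_p|z|^2\ge(\chi_N-m)_+^2\ge N-1-2m\sqrt N.$$

**Dilation.** Let $\ell$ be the $p$-quantile of $F(u+z)$, and let $L=\{F\le\ell\}$. Differentiating $\Pr[u+z\in tL]=\int_Lt^N(2\pi)^{-N/2}e^{-|ty-u|^2/2}\,dy$ gives

$$\frac{d}{dt}\Big|_{t=1}\Pr[u+z\in tL]=\mathrm E\big[(N-|z|^2-\langle u,z\rangle)\,\mathbf 1_L(u+z)\big].$$

Suppose that $\ell>0$, so that $\Pr[u+z\in L]=p$. If $t>1$ and $y$ is within distance $(t-1)\ell$ of $L$, then $F(y)\le t\ell$. It follows that $F(y/t)\le\ell$, that is, $y\in tL$. By (A.1), the derivative is at least $\ell\,\phi(\Phi^{-1}(p))$. Division by $p$ yields

$$\mathrm E_p\langle u,z\rangle\le N-\mathrm E_p|z|^2-\ell m. \tag{A.4}$$

If $\ell=0$, then $L=\{y:\Pi y=0\}$ is a cone and the derivative vanishes. In this case $\mathrm E_p$ is expectation conditional on $u+z\in L$, so (A.4) holds as well. In both cases,

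$$\ell\ge\mathrm E_pF(u+z)\ge F(u)-\sqrt N-m.$$

**Combination.** By (A.2), $|\mathrm E_pz|\le m$. Conditional independence then gives, for both variants,

$$\mathrm E[S^2\mid p^\circ=p]\le|u|^2+2\,\mathrm E_p\langle u,z\rangle+\frac1\nu\,\mathrm E_p|z|^2+m^2. \tag{A.5}$$

After inserting (A.4) and the lower bounds for $\ell$ and $\mathrm E_p|z|^2$, the right-hand side is at most

$$|u|^2-2mF(u)+N/\nu+6m\sqrt N+3m^2+2.$$

Averaging over $p^\circ$, with (A.3) and $F(u)=f(x)/\sigma$, proves Theorem 1. ∎

## Appendix B. Derivation of the Potential

All constants in $O(\cdot)$ in this appendix are absolute, and $\tau$ is taken sufficiently small in terms of $\theta$. Choose $d_0$ so that $d\ge d_0$ implies

$$d\ge4/\theta^2,\qquad e^{(2J+3)/d}\le1+\theta,\qquad(10+2J)/d\le\theta/2.$$

Put $r=R+3\theta=1-5\theta$, $\beta=\theta k/4$ and $W=B-A$. Note that $|W|\le M$.

**Step 1: the lag $W$.** Let $e$ be a unit vector with $\langle e,b\rangle=B$. By (4),

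$$B^+-U\ge W-\gamma M+\rho\,(A-\langle e,a\rangle).$$

Here $0\le A-\langle e,a\rangle=-W-\langle e,q\rangle\le2M$. Since $\rho\ge-2\eta$, and $\rho<0$ only for $M<1$, it follows that

$$B^+-U\ge W-\gamma M-4\eta. \tag{B.1}$$

**Step 2: a corrected distance.** A short path shrinks $\sigma$ and thus inflates $A$. This is offset by the growth of $W$ as the parent advances.

Define $\omega$ by $\omega(+\infty)=0$, with $\omega'=-1$ on $[-J-1,J+1]$, $\omega'=0$ outside $[-J-2,J+2]$, and $\omega'$ linear in between. Then $0\le\omega\le2J+3$. Let

$$Z=A\,e^{\omega(W)/d},\qquad\text{so that}\quad A\le Z\le(1+\theta)A.$$

The claim of this step is

$$Z^+\le\max\{r,\ (1-\beta/d)Z-\beta\}+\zeta',\qquad\mathrm E\zeta'=0,\qquad\mathrm E\zeta'^4=O\big(w^2(1+Z/d)^4\big). \tag{B.2}$$

The number $B^+$ is determined by the past. The function $\Gamma(y)=y\,e^{\omega(B^+-y)/d}$ is increasing on $[0,\infty)$. Put $D=k(1-R/\bar U)$ and $y_0=\bar U-D$. By (9), $Z^+=\Gamma(A^+)\le\Gamma(y_0+\zeta)$.

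If $U\le R+\theta$, then

$$\Gamma(y_0)\le(1+\theta)(R+\theta)\le R+2\theta. \tag{B.3}$$

Now let $U>R+\theta$. Then $D\ge\theta k$ and $\Gamma(y_0)\le G-D$, where $G=Ue^{\omega(B^+-U+D)/d}$. By (B.1),

$$G\le A\,e^{(\gamma+h(M))/d},\qquad h(t):=\omega(W+D-4\eta-\gamma t)-\gamma t.$$

The function $h$ is nonincreasing. Put $M_0=(1-2\theta)J$, so that $\gamma M_0+4\eta\le(1-\theta)k$. If $M\le M_0$, then $|W|\le J$, and the argument of $\omega$ stays in $[-J-1,J+1]$ for $t\in[M,M_0]$. Hence $h$ is constant on this interval. In every case, therefore, $h(M)\le h(M_0)$.

Since $\gamma-\gamma M_0\le-2\theta k$, this gives

$$G\le Z\exp\frac{-2\theta k+(\gamma M_0+4\eta-D)_+}d.$$

The positive part is at most $k(R/U-\theta)_+$. It vanishes for $U\ge1/\theta$. For $U<1/\theta$, it is at most $k$, and $G\le2/\theta$. In the latter case use $G\le Ge^{-k/d}+Gk/d$. Both cases give $G\le Ze^{-2\theta k/d}+2k/(\theta d)$, and so

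$$\Gamma(y_0)\le(1-\theta k/d)Z-\theta k/2. \tag{B.4}$$

It remains to include the noise. By (B.3) and (B.4), $y_0\le\Gamma(y_0)\le\max\{1,Z\}$. The derivative $\Gamma'$ is locally Lipschitz, with $|\Gamma''(y)|=O((1+y)/d)$ almost everywhere. Taylor's formula yields

$$\mathrm E\,\Gamma(y_0+\zeta)\le\Gamma(y_0)+O\big(w(1+y_0)/d\big).$$

Since $w\le\tau k$, this is at most $r$ in case (B.3), and at most $(1-\beta/d)Z-\beta$ in case (B.4). Finally, $|\Gamma(y_0+\zeta)-\Gamma(y_0)|\le2|\zeta|(1+y_0/d)$. Thus (B.2) holds with $\zeta'=\Gamma(y_0+\zeta)-\mathrm E\,\Gamma(y_0+\zeta)$.

**Step 3: the excess over $r$.** Let $\psi(y)=(y-r)_+^2$ and $X=(Z-r)_+$. Then $(A-1)_+\le(A-r)_+\le X$. The function $\psi$ is nondecreasing and satisfies $\psi(y+t)\le\psi(y)+\psi'(y)t+t^2$. With $t=\beta(1+Z/d)$, (B.2) gives

$$\mathrm E\psi(Z^+)\le(X-t)^2+O\big(w(1+Z/d)^2\big)\le X^2-2\beta X(1+X/d)+O(\tau k)(1+X^2/d).$$

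For small $\tau$, it follows that

$$\mathrm E\psi(Z^+)-\psi(Z)\le-\beta X(1+X/d)+O(\tau k). \tag{B.5}$$

Expanding the fourth power in (B.2) gives, with a constant $C'$ independent of the state,

$$\mathrm E(Z^+)^4\le(1-\beta/d)Z^4+1+O\big(w(1+Z)^2(1+Z/d)^2\big)\le\Big(1-\frac\beta{2d}\Big)Z^4+C'.$$

The fourth moments of $Z^{(g)}$ are therefore bounded uniformly in $g$.

**Step 4: rapid increases of $\sigma$.** By (9) and $R<r$, one has $\mathrm E\psi(A^+)\le\psi(U)+w$. If $\rho\ge0$, convexity gives $\psi(U)\le(1-\rho)\psi(A)$. If $\rho<0$, then $\psi(U)-\psi(A)\le U^2-A^2\le4\eta A^2$. Hence

$$\mathrm E\psi(A^+)-\psi(A)\le-\rho_+\psi(A)+8\eta(1+X^2)+w. \tag{B.6}$$

The inequality $A\le2J+\psi(A)/J$ also gives

$$|\rho|A\le2\eta(1+X)+2J\eta M+\rho_+\psi(A)/J. \tag{B.7}$$

**Step 5: the path length.** Let $H=H(b)=\sqrt{1+|b|^2}$. Since $q=a-b$,

$$|b+\gamma q|^2=(1-\gamma)B^2+\gamma A^2-\gamma(1-\gamma)M^2.$$

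For $A\le r$, concavity of the square root yields

$$H(b+\gamma q)-H\le\gamma\,\frac{1+A^2-H^2-(1-\gamma)M^2}{2H}\le\gamma\Big[\frac{1+r^2}2-(1-\gamma)M\Big].$$

For general $A$, keep $b$ fixed and replace $a$ by its projection onto the ball of radius $r$. This changes $q$ by at most $X$. As $H$ is 1-Lipschitz, (4) gives

$$H(b^+)-H(b)\le\gamma\Big[\frac{1+r^2}2-(1-\gamma)M+2X\Big]+|\rho|A. \tag{B.8}$$

**Step 6: combination.** Define

$$(1-\theta)V=H(b)+\frac{\psi(A)}J+\frac{8\gamma}\beta\,\psi(Z),\qquad\text{where}\quad\frac{8\gamma}\beta=\frac{32}{\theta J}.$$

When (B.5)–(B.8) are combined, the terms containing $\rho_+\psi(A)$ cancel. The terms containing $X^2$ have a nonpositive sum. What remains is

$$(1-\theta)(\mathrm EV^+-V)\le\gamma\Big[\frac{1+r^2}2+\frac{10}d+O\Big(\frac\tau\theta\Big)-\Big(1-\gamma-\frac{2J}d\Big)M-4X\Big].$$

Since $(1+r^2)/2\le1-4\theta$, the bracket is at most $1-3\theta-(1-\theta)M-4X$ for small $\tau$. This implies (10).

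The stated bounds on $V$ are immediate. The $L^2$ bound follows from Step 3, because $H(b^+)$ is determined by the past. ∎

## Appendix C. Derivation of the Stagnation Bound

The example is a conical version of the sharp ridge, on which step size adaptation has been studied by approximate methods [15]. It is first built in a subspace and then thickened. Constants may depend on $\mu,\lambda,\kappa,\varepsilon$ and $d$, but not on $N$ or $\gamma$. Choose $\theta>0$ with $(1+\theta)/\sqrt{1+\varepsilon}<1-3\theta$.

**The cone.** Write points of $\mathbb R^{n+2}\subseteq\mathbb R^N$ as $y=(y_0,y')$, where $y'=(y_1,y_\perp)$ and $y_\perp\in\mathbb R^n$. Put $\xi=\sqrt n$, $\kappa'=\sqrt{1-\kappa^2}$ and $v=\kappa e_0+\kappa'e_1$. Let

$$K=\{y:\ y'\in K_\xi,\ y_1\le\kappa'y_0\},\qquad f(y)=\langle v,y\rangle,\qquad x^{(0)}=e_0.$$

On $K\setminus\{0\}$ one has $|y|\le y_0+y_1^2/y_0\le y_0+\kappa'y_1$, so (1) holds.

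Within distance $\kappa'/2$ of $e_0$, the cone $K$ agrees with the cylinder $\mathbb R\times K_\xi$, and so do the two projections. It therefore suffices to study the run on the cylinder and show that it stays in this ball. Only the first $n+2$ coordinates of a mutation matter.

**Selection.** Apply (2) to $u'+z'$. Its second entry equals $z_1$, plus a constant of at least $\chi_n/(2\sqrt\xi)$, plus an error of $L^2$-norm $O(\xi^{-1/2})$. This constant tends to infinity with $n$. Hence the fitness, divided by $\sigma$, equals a constant plus $\langle v,z\rangle$ plus a term tending to 0 in probability, uniformly in the state.

With probability $1-o(1)$, the ranking is therefore that of $\langle v,z\rangle$. By the Cauchy–Schwarz inequality, $\mathrm E\langle e,\bar z\rangle=-c\langle e,v\rangle+o(1)$, uniformly over states and unit vectors $e$. Fix $n$ so large that

$$|\mathrm E\bar z_0|\le(1+\theta)c\kappa,\qquad\mathrm E\langle u',\bar z'\rangle\le-\tfrac12c\kappa'|u'|. \tag{C.1}$$

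The second inequality uses $u_1\ge|u'|/\sqrt2$.

**The path remains short.** Let $\Xi_g$ be the greatest length of the $\lambda$ mutation vectors of generation $g$, restricted to $\mathbb R^{n+2}$. These variables are independent, identically distributed and sub-Gaussian. The steps $\Delta^{(g)}=(x^{(g+1)}-x^{(g)})/\sigma^{(g)}$ satisfy $|\Delta^{(g)}|\le\Xi_g$ and $\Delta_0^{(g)}=\bar z_0$. Moreover,

$$Q\,q^{(g)}=\sum_{j<g}(1-\gamma)^{g-1-j}\Delta^{(j)}.$$

The squared weights sum to at most $1/\gamma$, and $\gamma Q^2\ge N/(4\mu)$. A sum of conditionally sub-Gaussian martingale differences with these weights thus exceeds $\theta Q$ in absolute value with probability $e^{-\Omega(N)}$. By a union bound, the following estimates hold simultaneously for all $g\le e^{\alpha N}$ with probability $1-e^{-\Omega(N)}$, provided $\alpha$ is small.

If $\gamma\ge C_2/N$ for a large constant $C_2$, then $M\le\mathrm E\,\Xi_0/(\gamma Q)+\theta\le1-\theta$.

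Suppose instead that $\gamma\le C_2/N$, so that $Q=\Omega(N)$. The lower bound on $\gamma$ gives $c\kappa/(\gamma Q)\le\sqrt N/(\chi_N\sqrt{1+\varepsilon})$. By (C.1), $|q_0|\le1-2\theta$ for large $N$.

For the other coordinates, put $Y=Q|a'|$. Then $|u'|\le e^\eta Y$, and $Y^+=|u'+\Delta'|$ differs from $|u'|$ by at most $\Xi_g$. Nonexpansiveness of the projection gives

$$Y^+\le|u'|+\frac{\langle u',\bar z'\rangle}{|u'|}+\frac{\Xi_g^2}{2|u'|}.$$

By (C.1), $\mathrm EY^+\le|u'|-c\kappa'/4$ whenever $|u'|$ exceeds a constant.

Choose $\alpha_1>0$ with $2C_2\alpha_1\le c\kappa'/8$ and $4\alpha_1N\le\theta Q$. While $Y\le\alpha_1N$, one has $|u'|\le Y+c\kappa'/8$. As in Hajek's drift argument [16], expanding the exponential for a small fixed $t>0$ then gives $\mathrm Ee^{tY^+}\le e^{tY}+C_3$. Optional stopping yields

$$\Pr\Big[\max_{g\le T}Y^{(g)}>\alpha_1N\Big]\le(1+C_3T)\,e^{-t\alpha_1N}.$$

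Outside this event, argue by induction. If $M\le1$ in all earlier generations, then $0\le\gamma-\rho\le3\gamma$ in those generations. Since $b'$ starts at 0, (4) gives $|b'|\le3\alpha_1N/Q$, and hence $|q'|\le\theta$. Again $M\le1-\theta$.

**Stagnation.** By (3), $\sigma^{(g)}\le\sigma^{(0)}e^{-\theta\eta g}$ up to generation $e^{\alpha N}$. Restricted to $\mathbb R^{n+2}$, all points submitted to the projection lie within distance

$$\sigma^{(0)}\sum_{g\ge0}e^{-\theta\eta g}\,\Xi_g$$

of $e_0$. Since $1/\eta=O(N)$, the sum has mean $O(N)$ and sub-Gaussian variance parameter $O(N)$. It is thus $O(N)$ with probability $1-e^{-\Omega(N)}$. For $\sigma^{(0)}=\alpha/N$ with small $\alpha$, the distance is at most $\kappa'/2<1/2$. The total failure probability is at most $e^{-2\alpha N}$ if $\alpha$ is small and $N$ is large.

**Nonempty interior.** Carry out the construction with a slightly larger $\kappa_1>\kappa$ and with $\varepsilon/2$ in place of $\varepsilon$. Then replace $K$ by

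$$K^t=\{y\in\mathbb R^N:\operatorname{dist}(y,K)\le t\langle v,y\rangle\}.$$

This is a closed convex cone with nonempty interior. On it, $|y|\le\big((1+t)/\kappa_1+t\big)\langle v,y\rangle$, so (1) holds with $\kappa$ for small $t>0$.

As $t\downarrow0$, the cones decrease to $K$ and their projections converge pointwise. Ties have probability zero on the cylinder, because the fitness contains an independent normal term. On the event just studied, the runs on $K^t$ therefore converge almost surely to the run on $K$ over the finite horizon. By Fatou's lemma, a sufficiently small $t$ proves Theorem 4. ∎
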